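# A short proof of the message theorem for collective Gaussian hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit inference in a linear Gaussian hidden Markov model when only the distribution of a population's measurements is recorded at each time. Singh and Chen characterized the four messages of this problem as exponentials of quadratics whose parameters satisfy explicit fixed-point equations. We prove their theorem in two short steps. One Gaussian integral gives all eight parameter updates. One comparison with a moment-matched Gaussian shows that every solution of the message equations has the stated form. The proof uses no matrix inversion lemma, iteration or optimization problem. As a supplement, we prove that the solution exists, is unique, and is reached by the forward-backward algorithm.

## I. Introduction

Estimating the state of a dynamical system from noisy measurements is a basic task in tracking and control. For a single individual with linear Gaussian dynamics, it is solved by the Kalman filter and smoother [1], which can be read as message passing on a hidden Markov model (HMM).

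When a population is measured anonymously, the data at each time form a distribution, and individual trajectories are unavailable. Collective graphical models [2] were introduced for such data. Sinkhorn belief propagation and its HMM version, the collective forward-backward algorithm, treat finite state spaces through multi-marginal optimal transport [3], [4]. Continuous observations were added in [5], and recursive collective filters were derived in [6]. Singh and Chen [7] treated smoothing in Gaussian HMMs. Their main result, [7, Theorem 1], gives the form of the messages, the equations for their parameters, and the state estimates.

In this paper we give a shorter proof of that theorem. The proof in [7] makes four separate calculations, each showing that a message has Gaussian form if its inputs do. We obtain all four from one textbook integral. The messages depend on one another cyclically, so it also has to be shown that the inputs have Gaussian form. Our main observation is that this can be read off the equations directly. Any solution defines a density $q$, and the Gaussian $g$ with the same mean and covariance satisfies $D(q\|g)=-D(g\|q)$, where $D$ is relative entropy. Hence $q=g$.

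Section II recalls the message equations and Section III states the results. Section IV compares the argument with earlier ones and credits its ingredients. Section V works out an example and Section VI concludes. The proofs are in the Appendix.

## II. Background

### A. Hidden Markov Models

An HMM with states $\mathbf x=(x_1,\dots,x_T)$ and observations $\mathbf o=(o_1,\dots,o_T)$ has joint density

$$
p(\mathbf x,\mathbf o)=p(x_1)\prod_{t=1}^{T-1}p(x_{t+1}\mid x_t)\prod_{t=1}^{T}p(o_t\mid x_t). \tag{1}
$$

We write $p(\mathbf o)$ for the marginal density of the observations.

### B. Collective Forward-Backward Messages

In a collective HMM, the datum at time $t$ is a probability density $y_t(o_t)$. The forward, backward, downward and upward messages are defined by [3], [7]

$$
\begin{aligned}
\alpha_t(x_t)&\propto\int p(x_t\mid x_{t-1})\,\alpha_{t-1}(x_{t-1})\,\gamma_{t-1}(x_{t-1})\,dx_{t-1} &&(t>1),\\
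\beta_t(x_t)&\propto\int p(x_{t+1}\mid x_t)\,\beta_{t+1}(x_{t+1})\,\gamma_{t+1}(x_{t+1})\,dx_{t+1} &&(t<T),\\
\xi_t(o_t)&\propto\int p(o_t\mid x_t)\,\alpha_t(x_t)\,\beta_t(x_t)\,dx_t,\\
\gamma_t(x_t)&\propto\int p(o_t\mid x_t)\,\phi_t(o_t)\,do_t,
\end{aligned} \tag{2}
$$

with $\alpha_1=p(x_1)$, $\beta_T=1$, and

$$
\phi_t\propto y_t/\xi_t. \tag{3}
$$

Here $\propto$ means equality up to a finite positive constant, and we identify proportional messages. A *solution* is a family of measurable functions with values in $(0,\infty)$ that satisfies (2)–(3). The aggregate state estimate is $n_t\propto\alpha_t\beta_t\gamma_t$.

## III. Main Results

From now on the model and the data are Gaussian:

$$
\begin{aligned}
p(x_1)&=\mathcal N(x_1;\pi,\Pi), & p(x_{t+1}\mid x_t)&=\mathcal N(x_{t+1};Ax_t,Q),\\
p(o_t\mid x_t)&=\mathcal N(o_t;Cx_t,R), & y_t(o_t)&=\mathcal N(o_t;\hat\mu_t,\hat P_t).
\end{aligned}
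$$

The covariances $\Pi,Q,R,\hat P_t$ are positive definite, as the formulas of [7] require. The matrices $A$ and $C$ are arbitrary.

Call a function *log-quadratic with parameters $(\Lambda,\eta)$* if it is proportional to

$$
E(z;\Lambda,\eta)=\exp\left(-\tfrac12z^\top\Lambda z+z^\top\eta\right).
$$

The symmetric matrix $\Lambda$ may be singular or indefinite. The parameters are determined by the function, and they add under multiplication.

### A. Messages in Collective Gaussian HMMs

The updates invert the following matrices, which we call *pivots*:

$$
\begin{aligned}
S_t^{(f)}&=A^\top Q^{-1}A+\Lambda_{t-1}^{(f)}+\Lambda_{t-1}^{(u)}, &
S_t^{(b)}&=Q^{-1}+\Lambda_{t+1}^{(b)}+\Lambda_{t+1}^{(u)},\\
S_t^{(d)}&=C^\top R^{-1}C+\Lambda_t^{(f)}+\Lambda_t^{(b)}, &
S_t^{(u)}&=R^{-1}+\hat P_t^{-1}-\Lambda_t^{(d)}.
\end{aligned}
$$

Forward updates apply for $t>1$ and backward updates for $t<T$.

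**Theorem 1** (cf. [7, Theorem 1]). *Every solution of (2)–(3) has the form*

$$
\begin{aligned}
\alpha_t&\propto E(\cdot\,;\Lambda_t^{(f)},\eta_t^{(f)}), &
\beta_t&\propto E(\cdot\,;\Lambda_t^{(b)},\eta_t^{(b)}),\\
\xi_t&\propto E(\cdot\,;\Lambda_t^{(d)},\eta_t^{(d)}), &
\gamma_t&\propto E(\cdot\,;\Lambda_t^{(u)},\eta_t^{(u)}).
\end{aligned}
$$

*Its pivots are positive definite, and its parameters are a fixed point of*

$$
\begin{aligned}
\Lambda_t^{(f)}&=Q^{-1}-Q^{-1}A\,(S_t^{(f)})^{-1}A^\top Q^{-1},\\
\eta_t^{(f)}&=Q^{-1}A\,(S_t^{(f)})^{-1}(\eta_{t-1}^{(f)}+\eta_{t-1}^{(u)}),\\
\Lambda_t^{(b)}&=A^\top Q^{-1}(S_t^{(b)})^{-1}(\Lambda_{t+1}^{(b)}+\Lambda_{t+1}^{(u)})A,\\
\eta_t^{(b)}&=A^\top Q^{-1}(S_t^{(b)})^{-1}(\eta_{t+1}^{(b)}+\eta_{t+1}^{(u)}),\\
\Lambda_t^{(d)}&=R^{-1}-R^{-1}C\,(S_t^{(d)})^{-1}C^\top R^{-1},\\
\eta_t^{(d)}&=R^{-1}C\,(S_t^{(d)})^{-1}(\eta_t^{(f)}+\eta_t^{(b)}),\\
\Lambda_t^{(u)}&=C^\top R^{-1}(S_t^{(u)})^{-1}(\hat P_t^{-1}-\Lambda_t^{(d)})C,\\
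\eta_t^{(u)}&=C^\top R^{-1}(S_t^{(u)})^{-1}(\hat P_t^{-1}\hat\mu_t-\eta_t^{(d)}),
\end{aligned} \tag{4}
$$

*with $\Lambda_1^{(f)}=\Pi^{-1}$, $\eta_1^{(f)}=\Pi^{-1}\pi$, $\Lambda_T^{(b)}=0$ and $\eta_T^{(b)}=0$. Conversely, every such fixed point with positive definite pivots gives a solution. The state estimates are $n_t=\mathcal N(\cdot\,;\mu_t,P_t)$, where*

$$
P_t=\big(\Lambda_t^{(f)}+\Lambda_t^{(b)}+\Lambda_t^{(u)}\big)^{-1}\succ0,\qquad
\mu_t=P_t\big(\eta_t^{(f)}+\eta_t^{(b)}+\eta_t^{(u)}\big). \tag{5}
$$

*Proof.* See Appendix A.

**Remark 1.** Put $L=\hat P_t^{-1}-\Lambda_t^{(d)}$. In [7] the upward update is stated as $\Lambda_t^{(u)}=C^\top(R+L^{-1})^{-1}C$. This agrees with (4) whenever $L$ is invertible, because $R+L^{-1}=L^{-1}S_t^{(u)}R$. The form in (4) also covers singular $L$.

### B. The Forward-Backward Algorithm

The algorithm of [7] iterates (4). We group its updates by time step and specify the initialization.

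> **Algorithm 1.** Start with $\alpha_1=p(x_1)$ and $\beta_t=\gamma_t=1$ for all $t$. Repeat the following two passes.
>
> *Forward pass.* For $t=1,\dots,T$, update $\alpha_t$ (if $t>1$), then $\xi_t$, then $\gamma_t$.
>
> *Backward pass.* For $t=T-1,\dots,1$, update $\beta_t$, then $\xi_t$, then $\gamma_t$.

For convergence, [7] refers to the finite-state theory of [3]. The next result covers the Gaussian case. It is not used in the proof of Theorem 1.

**Theorem 2.** *Equations (2)–(3) have exactly one solution. Every message computed by Algorithm 1 is finite and log-quadratic, and is given by (4) with a positive definite pivot. The parameters converge to those of the solution.*

*Proof.* See Appendix B.

## IV. Connections to Existing Proofs

**The parameter updates.** The proof in [7] derives the forward and downward updates by passing to means and covariances and returning through the matrix inversion lemma. It derives the other two by regrouping sums of three quadratic forms. Similar calculations give the one-step filter in [6, Proposition 5]. Here all four are instances of Lemma 1, which inverts only the pivot. That lemma is the standard marginalization rule for canonical Gaussian factors [8, Ch. 14], and we claim no novelty for it. A version for Sinkhorn updates, with the finiteness criterion, is [9, Proposition 1].

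**The form of the solution.** The marginalization rule alone does not show that a solution of the cyclic system (2)–(3) is log-quadratic. For the closely related problem of Gaussian entropic transport, we know of three approaches.

1. Iterate from quadratic potentials and prove that the resulting matrices converge, as in [9] for two marginals.
2. Solve a Riccati equation for a Gaussian candidate and prove that it is the unique optimizer, as in [10], also for two marginals.
3. Reduce an entropy minimization to Gaussian laws by their maximum entropy property [11], [12]. With several marginals, one then faces a log-determinant program and its dual, as in [13].

To conclude anything about an arbitrary solution of (2)–(3), each approach must also identify that solution with the limit or optimizer it has produced. Our argument builds the comparison Gaussian from the given solution, so it needs neither the construction nor the identification. It is closest to the third approach. Moment matching and the underlying relative entropy identities are classical [11], [14]; the simplification lies in applying them directly to the message equations.

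**Convergence.** Appendix B is the usual entropy argument for iterative proportional fitting [14], developed for Gaussian laws in [15], [16]. The interpretation of collective message passing as iterative scaling is due to [3], [4].

## V. Numerical Example

Take a scalar model with $T=2$, $A=C=Q=R=\Pi=1$, zero means, $\hat P_1=10$ and $\hat P_2=5$. With every $\eta$ equal to zero, substitution shows that both rows below are fixed points of (4).

| | $\Lambda_2^{(f)}$ | $\Lambda_1^{(b)}$ | $\Lambda_1^{(d)}$ | $\Lambda_2^{(d)}$ | $\Lambda_1^{(u)}$ | $\Lambda_2^{(u)}$ | $P_1$ | $P_2$ |
|---|---|---|---|---|---|---|---|---|
| I | $1/4$ | $0$ | $1/2$ | $1/5$ | $-2/3$ | $0$ | $3$ | $4$ |
| II | $4$ | $3$ | $4/5$ | $4/5$ | $-7/3$ | $-3/2$ | $3/5$ | $2/5$ |

Row I has positive pivots and is the solution. Its upward messages are not integrable, and $\hat P_2^{-1}-\Lambda_2^{(d)}=0$, so the singular case of Remark 1 does occur.

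Row II has $S_2^{(f)}=-1/3$. Its forward integral diverges, although (5) returns positive variances. The pivot condition in the converse part of Theorem 1 therefore cannot be dropped.

## VI. Conclusion

The message theorem for collective Gaussian HMMs follows from one Gaussian integral and one comparison of relative entropies. The same two steps show that there are no solutions of any other form, and they identify which algebraic fixed points represent messages.

## Appendix

We use Gibbs' inequality: for positive probability densities, $D(q\|g)=\int q\log(q/g)$ lies in $[0,\infty]$ and vanishes only if $q=g$ almost everywhere.

### A. Proof of Theorem 1

**Lemma 1.** *Let $W$ and $\Lambda$ be symmetric, and put $S=F^\top WF+\Lambda$. For any $v$, the integral*

$$
\int\exp\left(-\tfrac12(Fu-Gv)^\top W(Fu-Gv)\right)E(u;\Lambda,\eta)\,du
$$

*is finite if and only if $S\succ0$. In that case it is log-quadratic in $v$, with parameters*

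$$
\Lambda'=G^\top\big(W-WFS^{-1}F^\top W\big)G,\qquad \eta'=G^\top WFS^{-1}\eta. \tag{6}
$$

*Proof.* With $b=\eta+F^\top WGv$, the exponent is $-\frac12u^\top Su+u^\top b-\frac12v^\top G^\top WGv$. Diagonalizing $S$ gives the finiteness criterion. Shifting $u$ by $S^{-1}b$ shows that the integral is a constant times $\exp\big(\frac12b^\top S^{-1}b-\frac12v^\top G^\top WGv\big)$, which has parameters (6). ∎

**Parameter updates.** When its inputs are log-quadratic, each integral in (2) is an instance of Lemma 1, and $S$ is its pivot:

| Output | Input $E(u;\Lambda,\eta)$ | $F$ | $G$ | $W$ |
|---|---|---|---|---|
| $\alpha_t$ | $\alpha_{t-1}\gamma_{t-1}$ | $A$ | $I$ | $Q^{-1}$ |
| $\beta_t$ | $\beta_{t+1}\gamma_{t+1}$ | $I$ | $A$ | $Q^{-1}$ |
| $\xi_t$ | $\alpha_t\beta_t$ | $C$ | $I$ | $R^{-1}$ |
| $\gamma_t$ | $y_t/\xi_t$ | $I$ | $C$ | $R^{-1}$ |

Thus (6) is exactly (4), on writing $W-WS^{-1}W=WS^{-1}\Lambda$ in the two rows with $F=I$. So log-quadratic messages solve (2)–(3) if and only if they satisfy (4) and the boundary conditions with positive definite pivots.

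**Form of the messages.** Take any solution. Multiply (1) by $\prod_s\phi_s(o_s)$. Integrate out the $o_s$ with $s\ne t$, then the states from both ends of the chain toward $x_t$, and finally $x_t$. By Tonelli's theorem and (2),

$$
\int p(\mathbf o)\prod_s\phi_s(o_s)\prod_{s\ne t}do_s\ \propto\ \xi_t(o_t)\,\phi_t(o_t). \tag{7}
$$

By (3), the right side is proportional to $y_t$. Hence there is a probability density

$$
q(\mathbf o)\propto p(\mathbf o)\prod_t\phi_t(o_t) \tag{8}
$$

with marginals $y_1,\dots,y_T$. Its covariance is finite because these marginals are Gaussian, and nonsingular because $q$ is a density.

Let $g$ be the Gaussian density with the same mean and covariance as $q$. Since each $y_t$ is Gaussian, $g$ also has marginals $y_1,\dots,y_T$. Moreover,

$$
\log\frac{q(\mathbf o)}{g(\mathbf o)}=h(\mathbf o)-\sum_t\log\xi_t(o_t), \tag{9}
$$

where $h$ is a polynomial of degree at most two.

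We may integrate (9) term by term against $q$ or $g$. Indeed, by (2),

$$
\log\xi_t(o)+\tfrac12o^\top R^{-1}o=\log\int e^{o^\top R^{-1}Cx}\,\nu_t(dx)
$$

for a positive measure $\nu_t$. This function is finite, and it is convex by Hölder's inequality, so it is continuous and lies above an affine function. Thus $\log\xi_t$ is continuous, and $\int y_t\log\xi_t$ exists in $(-\infty,\infty]$.

Each term of (9) has the same integral against $q$ as against $g$. For $h$ this holds because the first two moments agree, and for $\log\xi_t$ because the marginals agree. Therefore

$$
0\le D(q\|g)=\int q\log\frac qg=\int g\log\frac qg=-D(g\|q)\le0.
$$

So $q=g$, and by continuity $\sum_t\log\xi_t(o_t)=h(\mathbf o)$ everywhere. Fixing all variables except $o_t$ shows that $\xi_t$ is log-quadratic. All the integrals in (2) are finite, so Lemma 1 gives the same for every $\gamma_t$, then for $\alpha_t$ by increasing $t$, and for $\beta_t$ by decreasing $t$.

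**State estimates.** By (2) and Tonelli's theorem,

$$
\int\alpha_t\beta_t\gamma_t\,dx_t\ \propto\ \int\xi_t\phi_t\,do_t<\infty. \tag{10}
$$

An integrable log-quadratic function with parameters $(\Lambda,\eta)$ has $\Lambda\succ0$ and is proportional to $\mathcal N(\cdot\,;\Lambda^{-1}\eta,\Lambda^{-1})$. Applied to $\alpha_t\beta_t\gamma_t$, this gives (5). ∎

### B. Proof of Theorem 2

**Uniqueness.** Let two solutions have densities $q,q'$ as in (8). These have the same marginals, and

$$
\log(q/q')=\text{const}+\sum_t\log(\xi_t'/\xi_t)(o_t).
$$

Each summand is quadratic by Theorem 1, so $D(q\|q')=-D(q'\|q)$ and $q=q'$. Hence $\xi_t'\propto\xi_t$ for every $t$. The $\xi_t$ determine the other messages.

**The iterates are well defined.** Let $\mathcal G$ be the set of probability densities of the form (8) with log-quadratic $\phi_t$, without imposing (3). These are the nondegenerate Gaussians whose precision matrix $J$ has the same off-diagonal time blocks as that of $p(\mathbf o)$. Parametrize $\mathcal G$ by $J$ and the mean $m$. The parameters of each $\phi_t$ are continuous functions of $(m,J)$.

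Define the *messages of $q\in\mathcal G$* by (2) alone, computing first the $\gamma_t$, then the $\alpha_t$ and $\beta_t$, and then the $\xi_t$. A priori they take values in $(0,\infty]$. Formulas (7) and (10) still hold, by Tonelli's theorem and the integrability of $q$, so each message is finite somewhere. Applying Lemma 1 in the same order shows that every integral has a positive definite pivot. It also shows that all messages are log-quadratic, with parameters continuous in $q$.

Write $q_t$ for the $o_t$-marginal of $q$, and define the continuous map

$$
\Phi_t:\mathcal G\to\mathcal G,\qquad \Phi_tq=q\,y_t/q_t.
$$

By (7), $\Phi_t$ replaces $\phi_t$ by $y_t/\xi_t$.

Algorithm 1 starts from $q=p(\mathbf o)$, for which $\phi_t=\gamma_t=\beta_t=1$. The message $\alpha_t$ depends only on the $\phi_s$ with $s<t$, and $\beta_t$ only on those with $s>t$. The order of the passes therefore ensures that both are up to date whenever $\xi_t$ is computed. By induction, each newly computed message is a message of the current density in $\mathcal G$, and the step at time $t$ applies $\Phi_t$. The table in Appendix A shows that each update is given by (4).

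**Existence and convergence.** Let $r=\prod_ty_t$, with mean $\hat\mu$ and covariance $\hat P$, and set $V(q)=D(r\|q)$. Then

$$
V(\Phi_tq)=V(q)-D(y_t\|q_t), \tag{11}
$$

and

$$
2V(q)=\operatorname{tr}(J\hat P)-\log\det J+(m-\hat\mu)^\top J(m-\hat\mu)+\text{const}.
$$

Since $\operatorname{tr}(J\hat P)\ge\lambda_{\min}(\hat P)\operatorname{tr}J$, an upper bound on $V$ confines the eigenvalues of $J$ to a compact subinterval of $(0,\infty)$, and then bounds $m$. So the sublevel sets of $V$ in $\mathcal G$ are compact.

Let $\Phi$ be the composition of the steps in one forward and one backward pass, and let $q^k=\Phi^kp$. By (11), $V(q^k)$ decreases to a nonnegative limit, and the $q^k$ stay in a compact set. By continuity, every limit point $q^*$ satisfies $V(\Phi q^*)=V(q^*)$. Applying (11) to the steps of $\Phi$ in turn shows that each of them fixes $q^*$. Hence $q_t^*=y_t$ for all $t$.

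By (7), the messages of $q^*$ then satisfy (3), so a solution exists. By uniqueness, $q^*$ is the only limit point, so $q^k\to q^*$. Continuity gives convergence of the densities within each pass and of all the message parameters. ∎
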